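# Sharp Sparsity Bounds for Modularity-based Soft Graph Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Soft modularity lets each node of a graph spread its membership over several clusters. Its optimization scales to large graphs because the solutions are observed to be sparse. In this paper, we ask how many clusters a node with $r$ neighbors can be forced to join, and we show that the answer is exactly $r2^{r-1}-r+1$. Every weighted graph has an optimal soft clustering that satisfies this bound at all nodes, and for each $r$ the bound is attained by the unique optimum of some graph. We also give a sharp bound on the total number of memberships. Finally, we show that the optimum can be much denser than the graph: with $m$ edges, $O(m^{3/2})$ memberships always suffice, and the exponent $3/2$ cannot be lowered.

## 1 Introduction

Graph clustering is often performed by maximizing the *modularity* [8] over the partitions of the nodes. A partition cannot describe a node that sits between several groups, which has led several authors to replace it by a matrix of membership probabilities. When the number of clusters is left free, this matrix has $n^2$ entries for a graph of $n$ nodes. The approach is then practical only if most of them vanish.

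Hollocou, Bonald and Lelarge [5] built their MODSOFT algorithm on this sparsity. They express its memory and projection costs in terms of the largest number $L$ of clusters that contain a given node. They expect $L$ to be small by analogy with the Lasso, and they measure $L=65$ on a graph of 731,293 nodes. The analogy gives no bound, since all membership vectors have the same $l_1$ norm.

In the present work, we study the following question: *in an optimal soft clustering, how many clusters can a node with $r$ neighbors be forced to belong to?* A node only joins clusters that contain one of its neighbors, which suggests the answer $r$. But these neighbors can themselves belong to arbitrarily many clusters, which suggests that there is no bound at all. Both guesses are wrong. Our results are the following:

1. some optimum puts each node with $r$ neighbors in at most
$$L(r)=r2^{r-1}-r+1$$
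clusters, whatever the size and the weights of the graph;
2. this bound, whose first values are $1,3,10,29,76$, is attained for every $r$;
3. some optimum has at most $n+\chi(K-1)$ non-zero entries, where $K$ is its number of clusters and $\chi$ is the chromatic number, and this is also sharp;
4. on some graphs with $m$ edges, every optimum has $\Omega(m^{3/2}/\log m)$ non-zero entries.

Sections 2 and 3 give the notations and the related work. In section 4, we derive the optimality conditions on which the upper bounds rely. Results 1 and 2 are presented in section 5, and results 3 and 4 in section 6. In section 7, we show that result 1 fails for local maxima unless clusters can be merged. Section 8 concludes, and the appendices contain the constructions.

## 2 Notations

Let $G=(V,E,W)$ be an undirected graph with $n$ nodes, $m$ edges of positive weight, no self-loop and no isolated node. We write $\mathrm{Nei}(i)$ for the set of neighbors of $i$, $w_i=\sum_jW_{ij}$ for its weighted degree, and $\mathbf w=(w_i)_{i\in V}$. Modularity is invariant under scaling, so we normalize the weights by $\sum_iw_i=1$. Let
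$$B=W-\mathbf w\mathbf w^T,\qquad B(f,g)=f^TBg .$$
Note that $B\mathbf 1=0$. The vectors $e_i$ are those of the canonical basis.

A *membership matrix* is a non-negative matrix $p\in\mathbb R^{n\times n}$ whose rows sum to $1$. Its $k$-th column is $p_k$, its $k$-th *cluster* is $C_k=\{i:p_{ik}>0\}$, and its number of non-zero entries is $\|p\|_0$. Its *soft modularity* is
$$Q(p)=\sum_kB(p_k,p_k).$$
We use the same formula for arbitrary real matrices. A *maximizer* is a membership matrix with the largest value of $Q$. Uniqueness is always understood up to the order of the columns.

## 3 Related work

### 3.1 Soft modularity

Relaxations of modularity based on membership matrices appear in [4, 9]. The formulation above, and the idea of exploiting the sparsity of its solutions, come from [5], which is the work closest to ours. Wang and Kolter [12] study a different relaxation, with rows of unit $l_2$ norm, and impose the number of clusters per node as a constraint. Janson et al. [7] relate fractional modularity to graph blow-ups and graphons, and exhibit a graphon whose modularity is not attained with finitely many clusters. We know of no earlier bound on the number of clusters of a node in terms of its number of neighbors.

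### 3.2 Sparse solutions of quadratic and linear programs

For a quadratic form over a single simplex, Scozzari and Tardella [11] use second-order conditions to show that some optimum is supported on a clique of an auxiliary graph. Sparsity is also known for random forms [3]. Section 4 applies the same kind of second-order argument to a product of simplices.

We borrow three other ideas. The condition that no merge of clusters increases modularity is classical for partitions [10]. The linear independence of pairwise obtuse vectors in an open half-space is familiar from root systems [6, §10.1]. The upper bound of Theorem 6.1 adapts the cycle argument for transportation polytopes, which is standard in balanced clustering [2].

## 4 Stable clusterings

**Definition 4.1.** *A membership matrix $p$ is* stable *if:*

- **(S1)** *$(Bp_k)_i=\max_l(Bp_l)_i$ whenever $p_{ik}>0$;*
- **(S2)** *$Q(\Delta)<0$ for every matrix $\Delta\neq0$ that has zero row sums and vanishes wherever $p$ does;*
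- **(S3)** *$B(p_k,p_l)\le0$ for all $k\neq l$.*

Condition (S1) is the first-order optimality condition, and it describes the fixed points of MODSOFT. Since $\sum_lBp_l=B\mathbf 1=0$, it implies
$$(Bp_k)_i\ge0\quad\text{for all } i\in C_k. \tag{1}$$

**Proposition 4.2.** *Every strict local maximum of $Q$ satisfies (S1) and (S2). Every maximizer with the fewest non-zero entries is stable.*

*Proof.* Condition (S1) holds at any local maximum. For $\Delta$ as in (S2), it gives $Q(p+t\Delta)=Q(p)+t^2Q(\Delta)$, and $p+t\Delta$ is feasible for small $t$. This proves the first claim.

If $p$ is a maximizer and $Q(\Delta)\ge0$, we can increase $t$ until an entry vanishes, which yields a sparser maximizer. Finally, merging columns $k$ and $l$ changes $Q$ by $2B(p_k,p_l)$, so every maximizer satisfies (S3). □

**Proposition 4.3.** *Assume (S2), and let $X=C_k\cap C_l$ with $k\ne l$. Then:*

1. *$B$ is negative definite on the vectors supported on $X$;*
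2. *$0<W_{ij}<2w_iw_j$ for all distinct $i,j\in X$, so that $X$ is a clique;*
3. *$X$ does not contain a node together with all its neighbors.*

*Proof.* For $f\neq 0$ supported on $X$, apply (S2) to the matrix whose columns $k$ and $l$ are $f$ and $-f$, the others being zero. This proves item 1.

The vectors $f=w_je_i-w_ie_j$ and $f=w_je_i+w_ie_j$ give respectively $B(f,f)=-2w_iw_jW_{ij}$ and $B(f,f)=2w_iw_j(W_{ij}-2w_iw_j)$. This proves item 2.

For item 3, fix a node $i$. Let $g$ be equal to $0$ on $\mathrm{Nei}(i)$ and to $1$ outside $\mathrm{Nei}(i)\cup\{i\}$, and choose $g_i$ so that $\mathbf w^Tg=0$. Then $B(g,g)=g^TWg\ge0$, because the edges incident to $i$ contribute nothing. The vector $f=\mathbf 1-g$ is non-zero, is supported on $\mathrm{Nei}(i)\cup\{i\}$, and satisfies $B(f,f)=B(g,g)\geq 0$. By item 1, this set is not contained in $X$. □

## 5 Number of clusters per node

### 5.1 Upper bound

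**Theorem 5.1.** *In a stable membership matrix, a node with $r$ neighbors belongs to at most $L(r)=r2^{r-1}-r+1$ clusters.*

*Proof.* Fix a node $i$ with $r$ neighbors, and consider only the clusters that contain $i$. We call $C_k\cap\mathrm{Nei}(i)$ the *trace* of $C_k$. It is non-empty, since otherwise $(Bp_k)_i=-w_i\mathbf w^Tp_k<0$, contrary to (1).

Let $T$ be the trace of at least two clusters, and let $X=T\cup\{i\}$. The intersection of any two of these clusters is a clique containing $i$, so it is equal to $X$. By Proposition 4.3, we have $T\neq\mathrm{Nei}(i)$, and $\langle f,f'\rangle=-B(f,f')$ is an inner product on $\mathbb R^X$. We now show that at most $|T|$ clusters have trace $T$.

For such a cluster, write $p_k=f_k+g_k$, where $f_k$ is supported on $X$ and $g_k$ vanishes on $\mathrm{Nei}(i)\cup\{i\}$. Let $v_k=\mathbf w^Tg_k\ge0$. For two such clusters, (S3) gives
$$0\ge B(p_k,p_l)=B(f_k,p_l)+B(p_k,f_l)-B(f_k,f_l)+B(g_k,g_l).$$
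The first two terms on the right are non-negative by (1), and the last one is at least $-v_kv_l$. Therefore
$$\langle f_k,f_l\rangle\le v_kv_l. \tag{2}$$
The vector $e=e_i/w_i$ satisfies $\langle e,e\rangle=1$ and $B(e,g_k)=-v_k$. Since $B(e,p_k)\ge0$ by (1), we get
$$\langle e,f_k\rangle\le-v_k. \tag{3}$$
Let $h_k=f_k-\langle e,f_k\rangle e$. By (2) and (3), for $k\ne l$,
$$\langle h_k,h_l\rangle=\langle f_k,f_l\rangle-\langle e,f_k\rangle\langle e,f_l\rangle\le0 .$$

These vectors are linearly independent. Indeed, a linear relation can be written $\sum_{k\in A}\alpha_kh_k=\sum_{l\in A'}\alpha_lh_l$, with $A,A'$ disjoint and positive coefficients. The common value $h$ of the two sides satisfies $\langle h,h\rangle\le0$, so $h=0$. Each $h_k$ is positive on $T$, so $A$ and $A'$ are empty. As the $h_k$ lie in the orthogonal complement of $e$ in $\mathbb R^X$, there are at most $|T|$ of them.

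Thus each proper subset $T$ of $\mathrm{Nei}(i)$ is the trace of at most $|T|$ clusters, and $\mathrm{Nei}(i)$ is the trace of at most one. The total is at most $1+\sum_{t=1}^{r-1}t\binom rt=L(r)$. □

The exponential growth is due only to the edges with $W_{ij}<2w_iw_j$, which we call *weak*.

**Corollary 5.2.** *In a stable membership matrix, a node with $r$ incident edges, of which $\nu$ are weak, belongs to at most $r-\nu+\nu2^{\nu-1}$ clusters.*

*Proof.* By Proposition 4.3, each of the $r-\nu$ neighbors joined by an edge that is not weak lies in at most one cluster of the node. The remaining clusters have their traces among the other $\nu$ neighbors, and each trace $T$ occurs at most $|T|$ times. □

For instance, an unweighted graph with maximum degree at most $\sqrt m$ has no weak edge, and the first guess $r$ is then a valid bound.

### 5.2 Lower bound

The proof of Theorem 5.1 treats each trace separately, so one could expect the interactions between traces to lower the bound. They do not.

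**Theorem 5.3.** *For every $r\ge1$, there is a connected weighted graph with a unique maximizer, in which a node with $r$ neighbors belongs to $L(r)$ clusters, each with probability $1/L(r)$.*

*Proof.* For $r=1$, take a single edge. For $r\geq 2$, the construction is given in Appendices A and B. A light node is attached to $r$ heavy nodes, and the clusters of each trace have their own scale of volume, which prevents them from merging with the others. □

This does not depend on exact ties. After a small change of the edge weights, all maximizers remain close to the original one, so the node still belongs to at least $L(r)$ clusters in each of them. In particular, integer weights suffice to force $L(r)$ memberships.

## 6 Memory cost

### 6.1 Dependence on the number of clusters

**Theorem 6.1.** *If $G$ has chromatic number $\chi$, every stable membership matrix with $K$ non-empty clusters satisfies*
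$$\|p\|_0\le n+\chi(K-1).$$
*For all $\chi,K\ge2$, equality holds for the unique maximizer of some graph.*

*Proof.* Let $U$ be a color class. Consider the bipartite graph that joins $i\in U$ to cluster $k$ when $p_{ik}>0$. Suppose that it has a cycle $i_1,k_1,\dots,i_t,k_t,i_{t+1}=i_1$. Let $\Delta$ be the matrix whose column $k_s$ is $e_{i_s}/w_{i_s}-e_{i_{s+1}}/w_{i_{s+1}}$ for $1\le s\le t$, the other columns being zero.

The rows of $\Delta$ sum to zero. Each column is orthogonal to $\mathbf w$ and supported on an independent set, so $Q(\Delta)=0$. This contradicts (S2). The bipartite graph is thus a forest, with at most $|U|+K-1$ edges, and summing over the color classes gives the bound. The case of equality is treated in Appendix C. □

In particular, at most $\chi(K-1)$ nodes have a mixed membership, and $\|p\|_0=O(n)$ for planar graphs and for graphs of bounded degree.

### 6.2 Dependence on the number of edges

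In general, storing an optimal clustering can take much more space than storing the graph.

**Theorem 6.2.** *Every graph with $m$ edges has a maximizer with $\|p\|_0=O(m^{3/2})$. There are a constant $c>0$ and graphs with arbitrarily large $m$ on which every maximizer satisfies $\|p\|_0\ge c\,m^{3/2}/\log m$.*

*Proof.* The upper bound follows from Theorem 6.1, since $\binom\chi2\le m$ and $K\le n\le2m$. The lower bound is proved in Appendix D. □

## 7 Link with the aggregation step of Louvain

The Louvain algorithm [1] alternates moves of single nodes with an aggregation step that lets whole clusters merge. MODSOFT generalizes only the moves. By Proposition 4.2, the bound $L(r)$ holds at every strict local maximum that no merge of two clusters improves. This last condition cannot be dropped.

**Proposition 7.1.** *At a strict local maximum of $Q$, a node with two neighbors can belong to arbitrarily many clusters.*

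*Proof.* See Appendix E. □

Hence, if a node with $r$ neighbors has more than $L(r)$ memberships at a strict local maximum, then some merge strictly increases the soft modularity.

## 8 Conclusion

We determined the number of memberships that soft modularity can impose on a node. It is bounded in terms of the number $r$ of neighbors alone, but it can reach $r2^{r-1}-r+1$, and the optimal membership matrix can be polynomially denser than the graph.

These results concern exact optima and stable points. They do not bound the intermediate iterates of MODSOFT, and they do not rule out much sparser approximate solutions. Our examples also use weights of very different magnitudes. We leave open the exact bound for unweighted graphs, and the logarithmic factor in Theorem 6.2.

## A Graphs with a prescribed maximizer

Fix $r\ge2$, $\eta=1/(100r^3)$ and $\omega\in(0,\eta r]$. Let
$$a=\tfrac12\big(1+\eta r(r-1)-\omega\big)\in[0.5,\,0.51],\qquad b=1-a .$$
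We write $\bar y$ for the mean of the entries of $y\in\mathbb R^r$, and we define
$$M(y,z)=\eta\,y^Tz-(\eta r+\omega)\bar y\bar z,\qquad H(y,z)=M(y,z)+b^2\bar y\bar z=\eta\,y^Tz+(a^2-\eta r^2)\bar y\bar z .$$
We abbreviate $M(y,y)$ as $M(y)$, and likewise for $H$. Since $M(y)=\eta\|y-\bar y\mathbf 1\|^2-\omega\bar y^2$ and $\omega<b^2$, the form $H$ is positive definite. We also write $H$ for its matrix.

The construction takes the following data:

- non-zero vectors $x_1,\dots,x_K\in\mathbb R_+^r$ with sum $\mathbf 1$, whose supports $T_k$ have empty intersection;
- vectors $\rho_1,\dots,\rho_K\in\mathbb R^r_+$, where $\rho_k$ is zero on $T_k$ and positive elsewhere;
- a non-empty proper subset $S$ of $\{1,\dots,K\}$.

Let $\lambda=\frac1K\sum_k\rho_k$, which is a positive vector, and let
$$u_k=\eta x_k+\Big(\frac ar-\eta r\Big)\bar x_k\mathbf 1+\lambda-\rho_k,\qquad \ell_k=\omega\bar x_k+r(\bar\rho_k-\bar\lambda).$$
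A set $I$ used as a subscript denotes a sum over $k\in I$. We define
$$\Psi(I,y)=-H(y-x_I)+2\big((|I|-1)\lambda-\rho_I\big)^Ty+\sum_{k,l\in I,\ k\ne l}M(x_k,x_l)$$
and $\psi(I)=\max_{y\ge0}\Psi(I,y)$. As $H$ is positive definite, this maximum exists and is continuous in $(x,\rho,\lambda)$. It is also homogeneous of degree two in these variables. We consider three conditions.

- **(A1)** For all $k$, the entries of $u_k$ are positive and $\ell_k>(b\bar x_k)^2$.
- **(A2)** $\psi(I)<0$ whenever $|I|\ge2$.
- **(A3)** The form $\sum_{k\in S}\big[M(\delta_k)+(\sigma_k-b\bar\delta_k)^2\big]$ is positive definite on the space where each $\delta_k\in\mathbb R^r$ is supported on $T_k$ and the real numbers $\sigma_k$ sum to zero.

**Lemma A.1.** *Under (A1)–(A3), there is a connected graph with $\binom r2+r+(2r+1)K$ edges and a unique maximizer, in which a node $\star$ with $r$ neighbors has probability $1/|S|$ in each of $|S|$ clusters. This holds for any number of columns at least equal to $K$.*

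*Proof.* Let $\theta,\epsilon>0$ be small. For $k\in S$, set $q_k=1/|S|$ and $\theta_k=\theta$. For $k\notin S$, set $q_k=0$ and $\theta_k=-\theta|S|/(K-|S|)$, so that $\sum_k\theta_k=0$.

The graph consists of the node $\star$, of $r$ *hubs*, and of $K$ *pairs* of nodes, with the following edges.

| Edge | Weight |
|---|---|
| between two hubs | $\eta$ |
| between $\star$ and a hub | $\epsilon/r$ |
| between hub $j$ and each node of pair $k$ | $\frac12\big(u_{kj}-(a\theta_k+\epsilon q_k)/r\big)$ |
| inside pair $k$ | $\frac12(\ell_k-b\theta_k)$ |

These weights are positive by (A1) when $\theta,\epsilon$ are small. We have
$$\sum_ku_k=\big(a/r-\eta(r-1)\big)\mathbf 1,\qquad \mathbf 1^Tu_k+\ell_k=b\bar x_k.$$
Hence each hub has degree $a/r$, the two degrees of pair $k$ sum to $v_k=b\bar x_k-\theta_k-\epsilon q_k$, and all degrees sum to $1$. Let $p^*$ be the membership matrix whose column $k\le K$ equals $1$ on pair $k$, $0$ on the other pairs, $x_k$ on the hubs, and $q_k$ on $\star$. We show that every maximizer is $p^*$.

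**Step 1: each pair lies in a single cluster.** Write the two rows of pair $k$ as $\mu\pm d$. When the other rows are fixed, $Q$ is an affine function of $\mu$ plus
$$(\ell_k-b\theta_k-v_k^2)\|\mu\|^2-(\ell_k-b\theta_k)\|d\|^2 .$$
By (A1), both coefficients in parentheses are positive for small $\theta,\epsilon$. At a maximizer, $d=0$ and $\mu$ is therefore a vertex of the simplex.

**Step 2: distinct pairs lie in distinct clusters.** Take first $\theta=\epsilon=0$. A column that contains the set $I$ of pairs and equals $y$ on the hubs contributes
$$\eta(r^2\bar y^2-\|y\|^2)+2u_I^Ty+\ell_I-(a\bar y+b\bar x_I)^2$$
to $Q$. Since $u_k^Ty-ab\bar x_k\bar y=H(x_k,y)+(\lambda-\rho_k)^Ty$, this is equal to
$$\Psi(I,y)+2\lambda^Ty+\sum_{k\in I}\big(\ell_k+M(x_k)\big).$$
The last two terms add up to a constant over all columns. The term $\Psi(I,y)$ vanishes on the columns of $p^*$, is non-positive when $|I|\le1$, and is negative otherwise by (A2).

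Thus $Q<Q(p^*)$ on the compact set of matrices that have the form given by Step 1 and put two pairs together. By continuity, this remains true for all small $\theta,\epsilon$. We now fix such a $\theta>0$.

**Step 3: the remaining rows.** Let $p$ put pair $k$ in column $k$ for each $k\le K$. For the columns $k>K$, set $x_k=0$, $T_k=\emptyset$, $\rho_k=\lambda$ and $\theta_k=q_k=0$, so that $u_k=0$. Let $y_k=x_k+\delta_k$ be the restriction of $p_k$ to the hubs, and let $\sigma_k=\epsilon(p_{\star k}-q_k)$. Up to a constant, column $k$ contributes
$$\eta(r^2\bar y_k^2-\|y_k\|^2)+2u_k^Ty_k+2(\sigma_k-a\theta_k)\bar y_k-(\bar x_k-\theta_k+a\bar\delta_k+\sigma_k)^2 .$$
As a polynomial in $(\delta_k,\sigma_k)$, this has linear part $2(\lambda-\rho_k)^T\delta_k+2\theta_k\sigma_k$ and quadratic part $-M(\delta_k)-(\sigma_k-b\bar\delta_k)^2$. Using $\sum_k\delta_k=0$ and $\sum_k\sigma_k=0$, we obtain $Q(p^*)-Q(p)=F_1+F_2$, where
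$$F_1=2\sum_k\big[\rho_k^T\delta_k+(\theta-\theta_k)\sigma_k\big],\qquad F_2=\sum_k\big[M(\delta_k)+(\sigma_k-b\bar\delta_k)^2\big]. \tag{4}$$

The point $(\delta,\sigma)$ lies in the closed cone defined by $\delta_{kj}\ge0$ for $j\notin T_k$, $\sigma_k\ge0$ for $k\notin S$, and $\sum_k\sigma_k=0$. On this cone, $F_1\ge0$, with equality only if all the sign-constrained coordinates vanish. In that case, $F_2$ is the form of (A3) plus $\sum_{k\notin S}H(\delta_k)$, which is positive except at the origin.

It follows that $F_1+F_2>0$ at all non-zero points of the cone in some ball around the origin. Otherwise, normalizing a sequence of counterexamples tending to $0$ would give a unit vector of the cone with $F_1=0$ and $F_2\le0$. The ball does not depend on $\epsilon$, because neither the cone nor (4) does.

Finally, $|\sigma_k|\le\epsilon$ and $|\bar\delta_k|\le1$, so $F_2\ge\sum_k\big(H(\delta_k)-2\epsilon\big)$. A maximizer satisfies $F_1+F_2\le0$, so it lies in this ball when $\epsilon$ is small enough. It is then equal to $p^*$. □

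## B Proof of Theorem 5.3

We apply Lemma A.1 with two kinds of indices. The *special* indices are the couples $k=(T,j)$, where $T$ is a proper subset of $\{1,\dots,r\}$ and $j\in T$. They have $T_k=T$, and their number is $r2^{r-1}-r$. There are also $N\ge2$ *ordinary* indices, with full support. The set $S$ consists of the special indices and one ordinary index, so that $|S|=L(r)$. We choose four parameters $\omega,\tau,N,s$, in this order.

**Choice of $\omega$.** Condition (A3) involves only $\omega$ and the supports indexed by $S$. For $\omega=0$, its form is
$$\sum_{k\in S}\big[\eta\|\delta_k-\bar\delta_k\mathbf 1\|^2+(\sigma_k-b\bar\delta_k)^2\big].$$
If this vanishes, each $\delta_k$ is constant and $\sigma_k=b\bar\delta_k$. For a special index, $\delta_k$ has a zero entry, so $\delta_k=0$ and $\sigma_k=0$. The constraint $\sum_k\sigma_k=0$ then gives the same conclusion for the ordinary index. The form is thus positive definite, and we fix $\omega>0$ small enough that it remains so.

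**The special vectors.** For $k=(T,j)$, let
$$z_k=e_j+\frac1{4r}\mathbf 1_T,\qquad \pi_k=\frac1{4r^2}(\mathbf 1-\mathbf 1_T).$$
If $k\ne l$ and $T_k=T_l$, then $z_k^Tz_l\le 9/(16r)<1/r\le r\bar z_k\bar z_l$, so
$$M(z_k,z_l)<0. \tag{5}$$
If $T_k\not\subseteq T_l$, then $\pi_l^Tz_k\ge1/(16r^3)$, while $M(z_k,z_l)\le\eta z_k^Tz_l\le2\eta$. So
$$M(z_k,z_l)-\pi_l^Tz_k<0. \tag{6}$$
List the non-empty proper subsets by non-increasing size, and let the *level* $h(k)$ be the position of $T_k$ in this list. Then $h(k)<h(l)$ implies $T_k\not\subseteq T_l$. For the special indices, we set
$$x_k=s\,\tau^{h(k)}z_k,\qquad\rho_k=s\,\tau^{h(k)}\pi_k .$$
For the ordinary indices, we set $\rho_k=0$ and $x_k=\frac1N\big(\mathbf 1-\sum_{l\text{ special}}x_l\big)$.

**A bound on $\psi$.** Let $k\in I$, $J=I\setminus\{k\}$ and $g=\sum_{l\in J}(\lambda-\rho_l)$. In $\Psi(I,y)$, we drop the non-positive term $-2\rho_k^Ty$ and then maximize over all $y\in\mathbb R^r$. This gives
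$$\psi(I)\le2\sum_{l\in J}\big[M(x_k,x_l)+(\lambda-\rho_l)^Tx_k\big]+R, \tag{7}$$
where
$$R=g^TH^{-1}g+2g^Tx_J+\sum_{l,l'\in J,\ l\ne l'}M(x_l,x_{l'}).$$

**Choice of $\tau$.** For the moment, take $s=1$ and replace $\lambda$ by $0$ in the definition of $\psi$. Let $I$ be a set of at least two special indices, let $h$ be its smallest level, and let $\tau\to0$.

- Suppose that at least two indices of $I$ have level $h$. Then $\psi(I)\le\sum_{k\ne l}M(x_k,x_l)=-c\tau^{2h}+O(\tau^{2h+1})$, where $c>0$ by (5).
- Otherwise, let $k$ be the index of level $h$, and let $h'>h$ be the next level in $I$. By (6) and (7), $\psi(I)\le-c\tau^{h+h'}+O(\tau^{2h'})$ for some $c>0$.

There are finitely many sets $I$, so we can fix $\tau>0$ such that all these values are negative.

**Choice of $N$.** We now restore the true value of $\lambda$. The vector $\lambda/s$ does not depend on $s$, and it tends to $0$ as $N\to\infty$. By continuity and homogeneity, we can fix $N>1/\omega$ so large that, for all $s>0$:

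- $\psi(I)<0$ for every set $I$ of at least two special indices;
- $\bar\lambda\le\bar\rho_l$ for every special index $l$.

**Choice of $s$.** Let $s\to0$. The ordinary vectors are then $x_k=\mathbf 1/N+O(s)$, while $\lambda$ and the special vectors $x_l,\rho_l$ are $O(s)$. Note that $M(\mathbf 1,y)=-\omega\bar y$. It remains to check (A2) for the sets that contain an ordinary index.

- If $I$ contains $t\ge2$ ordinary indices, then $\psi(I)\to-t(t-1)\omega/N^2<0$.
- If $I$ contains exactly one ordinary index $k$, we use (7). Each bracket equals $\frac1N\big(-\omega\bar x_l+r(\bar\lambda-\bar\rho_l)\big)+O(s^2)$, and $R=O(s^2)$. So $\psi(I)\le-cs+O(s^2)$ for some $c>0$.

We finally check (A1). For an ordinary index and small $s$, the vector $u_k$ is positive, and $\ell_k-(b\bar x_k)^2\to\omega/N-b^2/N^2>0$. For a special index, $u_k$ is positive because $(a/r-\eta r)\bar z_k>1/(4r^2)$, and $\ell_k\ge\omega\bar x_k>(b\bar x_k)^2$ for small $s$.

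Conditions (A1)–(A3) therefore hold for small $s>0$, and Lemma A.1 gives the theorem. □

## C Proof of equality in Theorem 6.1

We give the weights before normalization. Take $K$ disjoint cliques of $\chi$ nodes with unit weights, and add $\chi$ hubs. Join hub $j$ to the $j$-th node of each clique with weight $\epsilon$, and join any two hubs with weight $\epsilon^3$. The chromatic number is $\chi$: give color $j$ to hub $j$, and color $j+1$ modulo $\chi$ to the $j$-th node of each clique.

For $\epsilon=0$, the hubs play no role. Replacing unequal rows of a clique by their mean strictly increases $Q$. If the rows of clique $k$ all equal $\mu_k$, then $Q=K^{-2}\sum_{k<l}\|\mu_k-\mu_l\|^2$. So every maximizer puts the cliques entirely in $K$ distinct clusters. For a node $i$ of a clique, $(Bp_k)_i$ is then positive for its own cluster and non-positive for the others. By compactness and (S1), every maximizer has these same rows on the cliques when $\epsilon$ is small.

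For small $\epsilon>0$, the matrix $B$ is negative definite on the hubs, because their degrees are equal and of order $\epsilon$, while their mutual weights are equal, positive and of order $\epsilon^3$. Thus $Q$ is strictly concave in the rows of the hubs. By symmetry and $B\mathbf 1=0$, its gradient in these rows vanishes when each hub is uniform over the $K$ clusters. This gives the unique maximizer, and $\|p\|_0=2\chi K=n+\chi(K-1)$. □

## D Proof of the lower bound in Theorem 6.2

Let $r$ be even and large. We apply Lemma A.1 with $\omega=\eta(r-2)$ and one index for each of the $K=\binom r{r/2}$ subsets $T$ of size $r/2$. We take
$$x_T=\frac2K\mathbf 1_T,\qquad\rho_T=\zeta(\mathbf 1-\mathbf 1_T),$$
with $\zeta>0$ small, and we let $S$ contain all indices but one.

For small $\zeta$, the vectors $u_T$ are positive, and $\ell_T=\omega/K>b^2/K^2$ when $r$ is large. This gives (A1). For $T\ne T'$,
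$$K^2M(x_T,x_{T'})=\eta\big(4|T\cap T'|-2r+2\big)\le-2\eta,$$
so (A2) holds for $\zeta=0$, and hence for small $\zeta$. If $\delta$ is supported on $T$, then $\|\delta\|^2\ge2r\bar\delta^2$, so $M(\delta)\ge\eta\|\delta\|^2/r$. This gives (A3).

In the resulting graph, replace $\star$ by $t=\lceil\sqrt{rK}\rceil$ copies. Join each copy to each hub with weight $\epsilon/(rt)$, join any two copies with weight $\xi>0$, and renormalize. Replacing unequal rows of the copies by their mean strictly increases $Q$, so these rows are equal in every maximizer.

For $\xi=0$, a matrix with equal rows on the copies has the same soft modularity as in the original graph. By compactness, when $\xi$ is small, the common row of the copies in any maximizer is close to the row of $\star$ in $p^*$, up to the order of the columns. Thus every maximizer has $\|p\|_0\ge t(K-1)$.

The number of edges is $m=\binom r2+(2r+1)K+rt+\binom t2=\Theta(rK)$, and $r=\Theta(\log m)$. Therefore $t(K-1)=\Theta(m^{3/2}/\log m)$. □

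## E Proof of Proposition 7.1

We use the graph and the matrix $p^*$ of Appendix A with $r=2$, $\omega=\eta$, $K=2N$ and $|S|=K-1$. For $N$ of the indices, we take $x_k=e_1/N$ and $\rho_k=e_2/N^2$. For the others, we exchange $e_1$ and $e_2$.

For large $N$, the entries of $u_k$ are positive and $O(1/N)$, and $\ell_k=\omega/(2N)$, so (A1) holds. Condition (A3) holds because $M(e_1)=M(e_2)=\eta/4$.

The derivation of (4) does not use (A2). It shows that $p^*$ satisfies (S2). It also shows that, when $i$ is a hub or $\star$, the maximum of $(Bp^*_l)_i$ over $l$ is attained exactly on the clusters of $i$. For a node $i$ of pair $k$ and $\theta=\epsilon=0$,
$$2(Bp_l^*)_i=\ell_k1_{\{l=k\}}+u_k^Tx_l-b\bar x_k\bar x_l=\frac{\omega}{2N}1_{\{l=k\}}+O(N^{-2}).$$
So the same property holds at these nodes when $N$ is large and $\theta,\epsilon$ are small.

Consequently, every feasible direction at $p^*$ either has a negative derivative, or stays in the support of $p^*$ and has zero derivative and negative curvature. The limiting argument of Step 3 then shows that $p^*$ is a strict local maximum. The node $\star$ has two neighbors and belongs to $2N-1$ clusters. □
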